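# Simultaneously Identifiable Causal Effects Can Be Arbitrarily Hard to Estimate

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal effect can be identifiable even when we do not know which of two non-Markov equivalent graphs is correct. We ask how fast such an effect can be estimated. We construct pairs of fully observed DAGs for which the effect is simultaneously identifiable, and is estimable at rate $n^{-1/2}$ under either DAG alone. Under the pair, however, the minimax error is a power of $1/\log n$, a power of $1/\log\log n$, or larger than any prescribed computable sequence tending to zero. This holds for densities that are arbitrarily smooth and arbitrarily close to uniform. Conversely, every simultaneously identifiable pair admits a computable rate.

## 1. Introduction

Causal discovery may end with several candidate graphs that are not Markov equivalent. Teh, Sadeghi and Soo (2025) call an effect *simultaneously identifiable* if the candidates agree on it at every density compatible with all of them, and they give a sufficient graphical criterion. For two candidates, this says exactly that the observational density determines the effect, whichever candidate is true.

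A finite sample, however, can only show that a density is *nearly* compatible with a graph, and agreement may deteriorate under this relaxation. As an example, take four standardised Gaussian variables with
$$X\perp Y\mid U,\qquad X\perp Y\mid W,\qquad U\perp W\mid X .$$
Their correlations satisfy $\rho_{XY}^2=\rho_{UW}\rho_{UY}\rho_{WY}$. The further assumption $U\perp W$ therefore forces $X\perp Y$, but an error $\delta$ in that assumption allows a correlation of order $\sqrt\delta$.

This raises a question: **if an effect is simultaneously identifiable, what does it cost in sample size not to know which graph is correct?** We show that the criterion of Teh et al. guarantees a polynomial rate for two DAGs. Simultaneous identifiability itself guarantees only that some computable rate exists.

Several obstacles to estimation are already known. Robins et al. (2003) show that faithfulness does not give uniform consistency, and Bellot (2026) discusses identifiable effects that are discontinuous in the distribution. In our setting the effect is uniformly continuous, and uniformly consistent estimators exist. Evans (2020) shows that tangency between graphical models slows model selection polynomially. Zhao (2026) studies the local minimax length of confidence intervals after discovery, near a distribution at which an edge vanishes. Logarithmic rates are familiar from problems with hidden variables, such as deconvolution (Fan, 1991). To our knowledge, no slower-than-polynomial rate was known to result from a choice between two fully observed DAGs that jointly identify the effect.

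Encoding computation in conditional independence is an idea of Li (2023) and Kühne and Yashfe (2022), and Li (2024) achieved it with two DAGs. Those are undecidability results about families of instances. Our result is quantitative and concerns one fixed pair.

## 2. Background

Capital letters denote nodes and their variables, and bold capitals denote sets of nodes.

### 2.1 Graphs

All candidate graphs are DAGs on a common set $\boldsymbol V$ of $d$ observed nodes. Densities are strictly positive with respect to a product measure, and equalities between them hold almost everywhere. A density $p$ is *Markovian* to $\mathcal G$ if $p(\boldsymbol v)=\prod_{V}p(v\mid \mathrm{pa}_{\mathcal G}(v))$.

### 2.2 Causal Effect Identification

Fix distinct nodes $X$ and $Y$. The interventional density $p_Y^{\mathrm{do}_{\mathcal G}(x)}$ is the $Y$-margin of $\prod_{V\ne X}p(v\mid \mathrm{pa}_{\mathcal G}(v))$, with $X$ held at $x$.

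**Definition 2.1 (Simultaneous identifiability; Teh et al., 2025).** The effect of $X$ on $Y$ is simultaneously identifiable in $\mathbb G=\{\mathcal G_1,\mathcal G_2\}$ if $p_Y^{\mathrm{do}_{\mathcal G_1}(x)}=p_Y^{\mathrm{do}_{\mathcal G_2}(x)}$ for every density $p$, on any state spaces, that is Markovian to both graphs.

For two DAGs and a single treatment, the criterion of Teh et al. requires one of the following.

- **(a)** $X$ has the same parents in both graphs, or is an ancestor of $Y$ in neither.
- **(b)** Deleting the edges into $X$, and then restricting to $Y$ and its ancestors, gives two Markov equivalent graphs.

## 3. Results

For estimation, let every variable take values in $[0,1]$. Fix an integer $s\ge1$ and a number $0<\eta\le\frac12$. Let $\mathcal D_{s,\eta}$ be the set of $C^s$ densities $p$ such that $p-1$ and all its partial derivatives of order at most $s$ are bounded by $\eta$. We estimate the average effect of a uniformly chosen high dose against a uniformly chosen low dose:
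$$\theta_{\mathcal G}(p)=\iint w(x)\,y\,p_Y^{\mathrm{do}_{\mathcal G}(x)}(y)\,dy\,dx,\qquad w(x)=2\,\mathrm{sgn}(x-\tfrac12).$$

**Definition 3.1 (Minimax error of a candidate set).** Let
$$R_n(\mathbb G)=\inf_{\hat\theta}\ \sup_{(\mathcal G,p)}\ \mathbb E_p\big|\hat\theta-\theta_{\mathcal G}(p)\big|.$$
Here $\hat\theta$ is computed from $n$ independent observations. The supremum is over *admissible* pairs, meaning that $\mathcal G\in\mathbb G$ and that $p\in\mathcal D_{s,\eta}$ is Markovian to $\mathcal G$.

**Proposition 3.2.** If two DAGs satisfy (a) or (b), then $R_n(\mathbb G)=O(n^{-1/(d+3)})$.

To describe what can happen otherwise, call $g:\{1,2,\dots\}\to\{1,2,\dots\}$ a *gauge* if it is nondecreasing and unbounded, $g(k+1)/g(k)$ is bounded, and $g(k)$ can be computed in space $O(k)$.

**Theorem 3.3 (Prescribed slow rates).** Let $g$ be a gauge, and let $k_n$ be the least $k$ with $2^kg(k)\ge\log n$. There are two DAGs $\mathbb G=\{\mathcal G_1,\mathcal G_2\}$ and nodes $X,Y$ such that:

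1. the effect of $X$ on $Y$ is simultaneously identifiable;
2. for all $s$ and $\eta$, $R_n(\{\mathcal G_i\})=O(n^{-1/2})$ for $i=1,2$;
3. for all $s$ and $\eta$, there are constants $0<c<C$ such that, for all large $n$,
$$e^{-C g(k_n)}\le R_n(\mathbb G)\le e^{-c\,g(k_n)} .$$

A *computable rate* is a nonincreasing sequence of positive rationals $\varepsilon_n\to0$ that some algorithm outputs on input $n$.

**Theorem 3.4 (Computability is the only general guarantee).**

1. For every computable rate $\varepsilon_n$, there is a pair of DAGs satisfying parts 1 and 2 of Theorem 3.3 such that, for all $s$ and $\eta$, $R_n(\mathbb G)\ge\varepsilon_n$ for all large $n$.
2. For every pair of DAGs in which the effect is simultaneously identifiable, there is a computable rate $\varepsilon_n$ with $R_n(\mathbb G)\le\varepsilon_n$ for all $n$, $s$ and $\eta$.

The proofs are in Appendix A. The idea is that conditional independences give identities between conditional expectation operators, and two DAGs can make these identities simulate a machine. In its $k$th stage, our machine exchanges each of $2^k$ copies of a positive operator $E$ for $g(k)$ copies of a strict contraction $F$. Since $g$ is unbounded, this forces the effect to vanish at densities Markovian to both graphs. Yet an effect of size $e^{-Cg(k)}$ is consistent with the first $k$ stages, and discarding the later stages perturbs the density by only $e^{-c2^kg(k)}$.

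### 3.1 Examples

**Example 1 (Just slower than polynomial).** For a fixed integer $j\ge1$, the gauge $g(k)=2^{jk}$ gives $R_n=\exp\{-\Theta((\log n)^{j/(j+1)})\}$.

**Example 2 (Logarithmic rates).** The gauge $g(k)=k$ gives $R_n=(\log n)^{-\Theta(1)}$. Accuracy $\varepsilon$ then takes $\exp(\varepsilon^{-\Theta(1)})$ observations, although $O(\varepsilon^{-2})$ suffice once we are told which graph is correct. The gauge $g(k)=\lceil\log_2(k+1)\rceil$ gives $R_n=(\log\log n)^{-\Theta(1)}$.

## 4. Discussion and Future Directions

One motivation of Teh et al. is that independence tests may lack the power to separate the candidates. In that situation, the reason for agreement matters. A single Lipschitz formula valid in both graphs gives a polynomial rate, as in Proposition 3.2; see Tikka (2026) for ways to certify that a formula is shared. Definition 2.1 alone gives no such protection.

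### 4.1 Background Knowledge

Teh et al. allow partially oriented candidates. In our graphs, every edge at $X$ belongs to an unshielded collider, so neither CPDAG has an undirected edge at $X$. The effect is then identifiable within each Markov equivalence class (Perković, 2020). Hence Theorem 3.3 also holds for two CPDAGs with no background knowledge.

### 4.2 Approximate Conditional Independence

Valid implications between conditional independences need not admit a linear error bound (Kaced and Romashchenko, 2013; Kenig and Suciu, 2022). In our construction, the two Markov properties imply $X\perp Y$. The proof shows that this implication admits no Hölder error bound, even for smooth densities near the uniform one.

### 4.3 Smaller Graphs and Sharper Rates

Our graphs are large, and we make no claim about typical outputs of causal discovery. The least number of nodes permitting a slower-than-polynomial rate remains open. We have also determined $\log R_n$ only up to a constant factor.

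## A. Proofs

Constants $c,C>0$ may change from line to line and may depend on the graphs, $s$ and $\eta$. The formula defining $\theta_{\mathcal G}(p)$ makes sense for non-Markovian $p$. It is Lipschitz in the supremum norm on densities bounded above and away from zero.

### A.1 Reduction to a Modulus of Continuity

Let $\omega(\delta)$ be the supremum of $|\theta_{\mathcal G}(p)-\theta_{\tilde{\mathcal G}}(\tilde p)|$ over admissible pairs with $\|p-\tilde p\|_\infty\le\delta$. The following reduction is standard (cf. Donoho and Liu, 1991).

**Lemma A.1.** For $n\ge n_0(d)$,
$$\tfrac14\,\omega(1/n)\le R_n(\mathbb G)\le\omega\big(n^{-1/(d+3)}\big)+2/n .$$

*Proof.* If $\|p-\tilde p\|_\infty\le1/n$, the laws of the two samples are within $\frac12$ in total variation. Le Cam's two-point bound gives the first inequality.

For the second, take a histogram with bins of width of order $n^{-1/(d+2)}$. By the Lipschitz property of $p$ and Bernstein's inequality, it is uniformly within $\frac12n^{-1/(d+3)}$ of $p$ with probability at least $1-1/n$. Report the effect of any admissible pair within that distance of the histogram, or $0$ if there is none. Since $|\theta_{\mathcal G}|\le1$, the bound follows. ∎

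### A.2 Stack Systems and Their Graphs

The *stack graph* has four vertices $A,B,O_0,O_1$. It has an arc $z$ from $A$ to $B$, an arc $\bar z$ from $B$ to $A$, and an arc $\#$ from $A$ to $O_0$. For each letter of a finite nonempty alphabet, it also has one arc from $O_0$ to $O_1$ and one from $O_1$ to $O_0$. We use a left and a right copy, and mark the right copy with primes.

A *stack system* has finitely many states and rules. Each state $h$ has a left vertex $O(h)$ and a right vertex $O'(h)$. The initial state $h_0$ has vertices $A$ and $A'$. A *left rule* is a triple $(h,e,\tilde h)$, where $e$ is an arc from $O(h)$ to $O(\tilde h)$ and $O'(h)=O'(\tilde h)$. *Right rules* are defined symmetrically.

An *assignment* consists of:

- a Hilbert space $\mathcal H_O$ for each vertex $O$ of either copy;
- an operator $T_e:\mathcal H_{\tilde O}\to\mathcal H_O$ for each arc $e$ from $O$ to $\tilde O$, with $T_{\bar z}=T_z^*$ and $T_{\bar z'}=T_{z'}^*$;
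- an operator $H_h:\mathcal H_{O'(h)}\to\mathcal H_{O(h)}$ for each state $h$.

The *defect* of a left rule is $H_h-T_eH_{\tilde h}$, and that of a right rule is $H_h-H_{\tilde h}T_e^*$. We write
$$F=T_zT_z^*,\qquad E=T_{z'}T_{z'}^* .$$

We now turn a stack system into two DAGs.

**Tracks.** A *link* $U\rightsquigarrow W$ of colour $i\in\{1,2\}$ means that $W$ will be a parent of $U$ in $\mathcal G_i$. We then write $W=\pi_i(U)$. The left track is built as follows, and the right track symmetrically.

1. Take the four vertices, with a link $A\rightsquigarrow B$ of colour 1 and a link $B\rightsquigarrow A$ of colour 2.
2. Add a node $P_h$ for each state $h$, and a node $P_\rho$ for each right rule $\rho=(h,e,\tilde h)$. These nodes are *ports*. In both cases the port *belongs* to $O(h)$.
3. From each vertex $O$, run a path of links called its *spine*. The spine has one new node for each arc leaving $O$ other than $z,\bar z$, and one for each port belonging to $O$ other than $P_{h_0}$. The spine of $B$ has colour 1 and the others have colour 2. Extend the spine of $A$ by a final link of colour 2 to $P_{h_0}$.
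4. Link the spine node of each remaining port to that port, in the colour opposite to the spine. Join the spine node of each arc to the end vertex of that arc by three links of colours $1,2,1$, through two new nodes.

Each arc now corresponds to a path of links, called its *route*. Each port is reached from its vertex by a path, called its *stem*. Ports are the only nodes with no outgoing link, and the links of each colour form a rooted forest. Moreover:

> **(T)** The only pairs of track nodes that share a tree in both colours are $\{A,B\}$ and $\{A',B'\}$.

Indeed, the nontrivial trees of colour 1 are the spine of $B$ together with $A$, single links leaving a spine, and stars centred at $O_0$ and $O_1$. The nodes of each such tree lie in distinct trees of colour 2, apart from $A$ and $B$.

**Watching.** Each port *watches* a tree of links on the opposite track.

- The right port $P'_h$ watches the stem of $P_h$, and the stem of $P_\rho$ for every right rule $\rho$ involving $h$.
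- For a left rule $\rho=(h,e,\tilde h)$, the right port $P'_\rho$ watches the stem of $P_h$, the route of $e$, and the stem of $P_{\tilde h}$.

Left ports watch symmetrically. Note that no port watches both links between $A$ and $B$, or both links between $A'$ and $B'$.

Next add the nodes $X$ and $Y$, with links $X\rightsquigarrow A'$ and $Y\rightsquigarrow A$ of colour 1, and $Y\rightsquigarrow X$ of colour 2. The port $P_{h_0}$ also watches $X\rightsquigarrow A'$. The node $X$ watches the stem of $P_{h_0}$, which has colour 2 throughout. The two tracks together with $X$ and $Y$ form the *core* $\boldsymbol C$.

**The two DAGs.** In colour $i$, a core node $U$ *conflicts* with $\pi_i(U),\pi_i^2(U),\dots$ and with every watcher of the link $U\rightsquigarrow\pi_i(U)$. In colour 1, $Y$ also conflicts with all other core nodes. Conflict is a symmetric relation.

Let $\boldsymbol L_i$ contain one new node $L_{UW}$ for each pair of core nodes that do not conflict in colour $i$. Put $\boldsymbol V=\boldsymbol C\sqcup\boldsymbol L_1\sqcup\boldsymbol L_2$. The graph $\mathcal G_i$ has the edges $\pi_i(U)\to U$, and the edges $U\leftarrow L_{UW}\to W$ for $L_{UW}\in\boldsymbol L_i$. The nodes of $\boldsymbol L_{3-i}$ come last, in a fixed order, and each has all earlier nodes as parents.

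**Lemma A.2.** Let $p$ be Markovian to $\mathcal G_i$.

1. For every link $U\rightsquigarrow W$ of colour $i$, $U$ is independent of the set of watchers of that link, given $W$.
2. If $i=1$, then $Y\perp X\mid A$ and $p_Y^{\mathrm{do}_{\mathcal G_1}(x)}(y)=p(y)$.
3. If $i=2$, then $p_Y^{\mathrm{do}_{\mathcal G_2}(x)}(y)=p(y\mid x)$.

*Proof.* Suppose $\boldsymbol N\subseteq\boldsymbol C\setminus\{U\}$ contains $\pi_i(U)$, is closed under $\pi_i$, and consists of nodes conflicting with $U$. The parents of $U$ in $\boldsymbol L_i$ are then roots that are not ancestors of $\boldsymbol N$, and $U$ is not an ancestor of $\boldsymbol N$. Hence $U\perp\boldsymbol N\mid\pi_i(U)$.

A watcher of a link of colour $i$ has no outgoing link of colour $i$, so this gives part 1. Taking $U=Y$ and $\boldsymbol N=\boldsymbol C\setminus\{Y\}$ in colour 1 gives $Y\perp X\mid A$.

In $\mathcal G_1$, $X$ is not an ancestor of $Y$. In $\mathcal G_2$, the parents of $Y$ are $X$ and roots that are not ancestors of $X$. This gives the two formulas. ∎

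### A.3 From Densities to Assignments

Given a density $p$, let $\mathcal H_U$ be the space of square-integrable functions of $U$ with mean zero. For $f\in\mathcal H_W$, put $T_{UW}f=\mathbb E[f(W)\mid U]$. These operators are contractions, $T_{WU}=T_{UW}^*$, and
$$U\perp V\mid W\quad\Longrightarrow\quad T_{UV}=T_{UW}T_{WV}.\tag{1}$$
Let $T_e$ be the product of these operators along the route of $e$, and let $Q_P$ be the product along the stem of a port $P$. The assignment *induced* by $p$ consists of the $T_e$ and the contractions
$$H_h=Q_{P_h}\,T_{P_hP'_h}\,Q_{P'_h}^* .$$

**Proposition A.3.**

1. If $p$ is Markovian to both DAGs, then all defects vanish, $1$ is not an eigenvalue of $F$, and
$$T_{YX}=T_{YA}H_{h_0}T_{A'X}.\tag{2}$$
2. Suppose $p_i\in\mathcal D_{s,\eta}$ is Markovian to $\mathcal G_i$ and $\|p_1-p_2\|_\infty\le\delta$. For the assignment induced by $p_2$, all defects and the error in (2) have operator norm at most $C\delta$, and $\|F\|\le7/9$.

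*Proof.* For part 1, let $\rho=(h,e,\tilde h)$ be a left rule and put $P'=P'_\rho$. The port $P_h$ watches the stems of $P'_h$ and $P'$. Lemma A.2 and (1) therefore give
$$Q_{P'_h}T_{P'_hP_h}=T_{O'(h)P_h}=Q_{P'}T_{P'P_h}.$$
Thus $H_h=Q_{P_h}T_{P_hP'}Q_{P'}^*$, and likewise for $\tilde h$. The links watched by $P'$ give
$$Q_{P_h}T_{P_hP'}=T_{O(h)P'}=T_e\,Q_{P_{\tilde h}}T_{P_{\tilde h}P'} .$$
Multiplying on the right by $Q_{P'}^*$ yields $H_h=T_eH_{\tilde h}$. Right rules are symmetric.

With $P=P_{h_0}$, the same reasoning gives
$$T_{YX}=T_{YA}T_{AX}=T_{YA}Q_PT_{PX}=T_{YA}Q_PT_{PA'}T_{A'X}=T_{YA}H_{h_0}T_{A'X}.$$

If $Ff=f$, then $f(A)$ and $\mathbb E[f(A)\mid B]$ have the same norm, so they are equal almost surely. Positivity of $p$ forces $f$ to be constant, hence zero.

For part 2, each independence used above holds under $p_1$ or under $p_2$. The kernel $p_2(v\mid u)-\int p_2(w\mid u)\,p_2(v\mid w)\,dw$ is therefore uniformly $O(\delta)$. So each of the finitely many uses of (1) costs $O(\delta)$ in norm.

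Finally, $p_2(a,b)\ge\frac29p_2(a)p_2(b)$. The law of $(A,B)$ is thus a mixture of the independent coupling, with weight $\frac29$, and another coupling of the same margins. Hence $\|T_z\|\le\frac79$. ∎

### A.4 From Assignments to Densities

For a real matrix indexed by positive integers, put $\|M\|_m=\sum_{j,l}|M_{jl}|(jl)^m$. This norm is submultiplicative.

**Proposition A.4.** Fix a stack system, $s$ and $\eta$. There are $m,c,C>0$ with the following property. Suppose an assignment on $\ell^2$ consists of finitely supported matrices with $\|\cdot\|_m\le c$, and its defects satisfy $\|\cdot\|_m\le\delta$. Suppose also that the only nonzero entry of $H_{h_0}$ is $a$, in position $(1,1)$. Then
$$\omega(C\delta)\ge c|a|-C\delta .$$

The proof perturbs the uniform density one interaction at a time, in the spirit of the tangent space analysis of Evans (2018). We need two lemmas.

Call a nonempty set $\boldsymbol S\subseteq\boldsymbol C$ *free in colour $i$* if it has a *witness*. A witness is a nonempty set $\boldsymbol K\subseteq\boldsymbol C$ that is connected through pairs not conflicting in colour $i$ and satisfies $\boldsymbol S\,\triangle\,\boldsymbol K\subseteq\pi_i(\boldsymbol K)$.

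Call $\boldsymbol S$ *pinned* if it is one of the following:

- a singleton;
- the two ends of a link, other than $\{X,Y\}$;
- a set $\{U\}\cup\boldsymbol P$, where $U$ is a track node and $\boldsymbol P$ is a nonempty set of ports on the opposite track.

**Lemma A.5.** A pinned set is free in colour $i$, unless it has the form $\{U\}\cup\boldsymbol P$ and every port in $\boldsymbol P$ watches $U\rightsquigarrow\pi_i(U)$. Every nonempty unpinned set is free in at least one colour.

*Proof.* A singleton is its own witness. A link $U\rightsquigarrow W$ of colour $i$ has witness $\{U\}$. The ends of a pinned link that has only the other colour do not conflict in colour $i$. This follows from (T) for track links, and directly for $\{X,A'\}$ and $\{Y,A\}$. Ports never conflict with each other, so $\{U\}\cup\boldsymbol P$ is connected outside the stated exception.

Now let $\boldsymbol S$ be unpinned.

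*Case 1: $Y\in\boldsymbol S$.* In colour 2, $Y$ conflicts only with $X=\pi_2(Y)$. So $\boldsymbol S\setminus\{X\}$ is a witness.

*Case 2: $X\in\boldsymbol S$ and $Y\notin\boldsymbol S$.* If $\boldsymbol S$ contains no non-port node of the stem of $P_{h_0}$, it is connected through $X$ in colour 2. Otherwise let $U$ be such a node. In colour 1, $X$ can conflict within $\boldsymbol S$ only with $P_{h_0}$ and with right non-ports. The node $U$ conflicts with none of these, nor with $X$. So $\boldsymbol S$ is connected in colour 1.

In the remaining cases, $\boldsymbol S$ lies in the tracks.

*Case 3: on some track, $\boldsymbol S$ has at least two nodes, includes a non-port, and is not $\{A,B\}$ or $\{A',B'\}$.* Say this is the left track. By (T), the left part of $\boldsymbol S$ meets two trees in some colour $i$. Let $\boldsymbol K$ be the closure of $\boldsymbol S$ under $\pi_i$.

The left part of $\boldsymbol K$ is connected, because left nodes in different trees do not conflict. It contains a root of colour $i$, which conflicts with no right port. It also contains a non-port, which conflicts with no right non-port. So $\boldsymbol K$ is a witness.

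*Case 4: on each track, $\boldsymbol S$ is a possibly empty set of ports, a single non-port, or the exceptional pair in (T).* If both parts are sets of ports, or neither is, then $\boldsymbol S$ is connected. Up to symmetry, the only unpinned possibility left is $\{A,B\}\cup\boldsymbol P$ with $\boldsymbol P\ne\emptyset$. A port in $\boldsymbol P$ fails to watch one of the two links between $A$ and $B$. If that link starts at $U$, then $\{U\}\cup\boldsymbol P$ is a witness in its colour. ∎

Let $\mathcal A$ be the Banach algebra of real periodic functions on $[0,1]^{\boldsymbol C}$ with finite norm
$$\|f\|=\sum_{\xi\in\mathbb Z^{\boldsymbol C}}|\hat f(\xi)|\prod_U(1+|\xi_U|)^t .$$
Let $\mathcal A_{\boldsymbol S}$ consist of the functions whose frequencies all have support exactly $\boldsymbol S$, and write $f^{\boldsymbol S}$ for the projection of $f$ onto it.

Take a family $\mathcal F$ of sets that are free in colour $i$, and fix a witness for each. For $\kappa\in\bigoplus_{\boldsymbol S\in\mathcal F}\mathcal A_{\boldsymbol S}$, put
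$$\Psi(\kappa)=\sum_{\mathcal E}\ \prod_{\boldsymbol S\in\mathcal E}\kappa_{\boldsymbol S}=1+\sum_{\boldsymbol S\in\mathcal F}\kappa_{\boldsymbol S}+O(\|\kappa\|^2).$$
Here $\mathcal E$ ranges over the subfamilies of $\mathcal F$ whose witnesses are pairwise disjoint.

**Lemma A.6.** If $t$ is large enough and $\|\kappa\|$ is small, then $\Psi(\kappa)$ is the $\boldsymbol C$-margin of a density $r$ that is Markovian to the restriction of $\mathcal G_i$ to $\boldsymbol C\cup\boldsymbol L_i$. Moreover, $\|r-1\|_{C^s}\to0$ as $\|\kappa\|\to0$.

*Proof.* Fix an order on $\boldsymbol C$, and a spanning tree of non-conflicting pairs in each witness. Fix also an odd injection $\nu:\mathbb Z^{\boldsymbol C}\setminus\{0\}\to\mathbb Z\setminus\{0\}$ of polynomial growth.

Let $\xi$ have support $\boldsymbol S\in\mathcal F$, with witness $\boldsymbol K$. We write $\xi=\sum_{U\in\boldsymbol K}\xi^U$, where $\xi^U$ is supported in $\{U,\pi_i(U)\}$ and $\xi^U_U\ne0$. To do so, set $\xi_U^U=\xi_U$ for $U\in\boldsymbol K\cap\boldsymbol S$, and $\xi^U_U=1$ for $U\in\boldsymbol K\setminus\boldsymbol S$. For each $W\in\boldsymbol S\triangle\boldsymbol K$, choose $U\in\boldsymbol K$ with $\pi_i(U)=W$. Set $\xi^U_W=\xi_W$ if $W\in\boldsymbol S$, and $\xi^U_W=-1$ otherwise. All other coordinates are zero.

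Factor $\hat\kappa_{\boldsymbol S}(\xi)=\prod_{U\in\boldsymbol K}c_{U,\xi}$ into numbers of equal modulus, and define
$$f_{U,\xi}=c_{U,\xi}\exp\Big(2\pi\mathrm i\Big[\xi^U\cdot x+\nu(\xi)\sum_W\pm\,\ell_{UW}\Big]\Big).$$
Here $x$ denotes the core variables, $\ell_{UW}$ is the value of $L_{UW}$, and $W$ ranges over the neighbours of $U$ in the spanning tree. The sign is $+$ exactly when $U<W$. Make the choices for $\xi$ and $-\xi$ so that $f_{U,-\xi}=\overline{f_{U,\xi}}$.

Let $f_U$ be the sum of all the $f_{U,\xi}$. For $\|\kappa\|\le1$,
$$|c_{U,\xi}|\le\big(\|\kappa\|\,|\xi|_\infty^{-t}\big)^{1/|\boldsymbol C|}.$$
All frequencies grow polynomially in $\xi$. So for large $t$, the series converges absolutely in $C^s$, and $\|f_U\|_{C^s}\le C\|\kappa\|^{1/|\boldsymbol C|}$.

The function $f_U$ is real, integrates to zero in $x_U$, and depends only on $U$ and its parents. Hence $r=\prod_U(1+f_U)$ is a Markovian density for small $\|\kappa\|$, and it tends to $1$ in $C^s$.

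Expand this product and integrate over $\boldsymbol L_i$. The variable $\ell_{UW}$ occurs only in the factors of $U$ and $W$, and $\nu$ is injective. So a term survives exactly when, whenever a node selects a frequency $\xi$, every node in the corresponding witness selects $\xi$. Such a block contributes $\hat\kappa_{\boldsymbol S}(\xi)e^{2\pi\mathrm i\,\xi\cdot x}$. The surviving terms sum to $\Psi(\kappa)$. ∎

*Proof of Proposition A.4.* Fix $t$ as in Lemma A.6. Let $D=\tau\,\mathrm{diag}(j^{-2t-2})$ with $0<\tau<1$, so that $\|D\|_t\le2\tau$. Put $m=t+(2t+2)|\boldsymbol C|$. Then
$$\|D^{-j}MD^{-l}\|_t\le\tau^{-2|\boldsymbol C|}\|M\|_m\qquad(0\le j,l\le|\boldsymbol C|).\tag{3}$$

*Step 1: target values for the pinned sets.* Give each pinned link $U\rightsquigarrow W$ the matrix $M_{UW}=D$, with one exception. The last link on the route of an arc $e$ gets $D^{-j}T_e$, where $j$ is the number of earlier links on that route. The product along the route is then $T_e$, and the product $Q_P$ along a stem is a power of $D$. Also $M_{BA}=M_{AB}^\top$, and likewise on the right.

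The tree that a right port $P'$ watches on the left track has left ports $P$ as its leaves. Each such pair $(P,P')$ has the form $(P_h,P'_h)$, $(P_\rho,P'_h)$ or $(P_h,P'_\rho)$ for a unique state $h$. Put
$$M_{PP'}=Q_P^{-1}H_hQ_{P'}^{-1}.$$
For any other node $U$ of that tree, choose a path in the tree from $U$ to a leaf $P$. Let $M_{UP'}$ be the product of the link matrices along this path, multiplied by $M_{PP'}$. For left nodes outside the tree, put $M_{UP'}=0$. Treat left ports symmetrically. The same pairs of ports occur, with $M_{P'P}=M_{PP'}^\top$.

If $P'=P'_h$, every choice of path gives $D^{-j}H_hQ_{P'}^{-1}$, where $j$ is the depth of $U$ in the tree. If $P'=P'_\rho$ with $\rho=(h,e,\tilde h)$, and $U$ has two choices, they give $D^{-j}H_hQ_{P'}^{-1}$ and $D^{-j}T_eH_{\tilde h}Q_{P'}^{-1}$. By (3), whenever a port $P$ watches a track link $U\rightsquigarrow W$,
$$\|M_{UP}-M_{UW}M_{WP}\|_t\le C\delta .\tag{4}$$

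Let $\phi_j(x)=\sqrt2\sin2\pi jx$. For a pinned pair, define
$$\chi_{\{U,W\}}=\sum_{j,l}(M_{UW})_{jl}\,\phi_j(x_U)\phi_l(x_W).$$
For all other pinned sets, put $\chi_{\boldsymbol S}=0$. By (3), choosing first $\tau$ and then $c$ small makes all $\|\chi_{\boldsymbol S}\|$ as small as we wish.

*Step 2: matching the two models.* By Lemma A.5, we can allot each nonempty unpinned set to exactly one colour in which it is free. Let $\mathcal F_i$ consist of the sets allotted to $i$ and the pinned sets free in colour $i$. Let $\Psi_i$ be the corresponding map, and write $q_i=\Psi_i(\kappa^i)$. For $i=1,2$ and $\boldsymbol S\in\mathcal F_i$, consider the equations
$$q_i^{\boldsymbol S}=\chi_{\boldsymbol S}\quad(\boldsymbol S\text{ pinned}),\qquad (q_i-q_{3-i})^{\boldsymbol S}=0\quad(\boldsymbol S\text{ unpinned}).$$
The left sides define a continuous polynomial map from the Banach space of pairs $(\kappa^1,\kappa^2)$ to itself. This map fixes $0$. Its derivative there is the identity, because an unpinned set in $\mathcal F_i$ is not in $\mathcal F_{3-i}$.

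The inverse function theorem gives a solution of norm $O(\max\|\chi_{\boldsymbol S}\|)$. Lemma A.6 then gives densities $r_i$ with margins $q_i$. Singletons are pinned and free in both colours, so all one-dimensional margins of $q_i$ are uniform.

*Step 3: the remaining interactions.* Suppose $\boldsymbol S=\{U\}\cup\boldsymbol P$ is pinned but not free in colour $i$, and let $W=\pi_i(U)$. By Lemmas A.5 and A.2, $U\perp\boldsymbol P\mid W$ under $q_i$. The conditional density of $U$ given $W$ is $1+\chi_{\{U,W\}}$. Therefore
$$q_i^{\{U\}\cup\boldsymbol P}=\int\chi_{\{U,W\}}\;q_i^{\{W\}\cup\boldsymbol P}\,dx_W .$$
Induct on the distance from $U$ to its root in colour $i$. For $|\boldsymbol P|\ge2$, this gives $q_i^{\boldsymbol S}=0$. For $|\boldsymbol P|=1$, (4) gives $\|q_i^{\boldsymbol S}-\chi_{\boldsymbol S}\|\le C\delta$. Together with Step 2, we obtain $\|q_1-q_2\|_\infty\le C\delta$.

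*Step 4: the full densities.* Define
$$p_i=q_i\cdot\frac{r_1}{q_1}\cdot\frac{r_2}{q_2}.$$
The margin of $p_i$ on $\boldsymbol C\cup\boldsymbol L_i$ is $r_i$, and $\mathcal G_i$ puts no constraint on the other nodes. So $p_i$ is Markovian to $\mathcal G_i$. For small $\tau$ and $c$, both densities lie in $\mathcal D_{s,\eta}$, and $\|p_1-p_2\|_\infty\le C\delta$.

Pinned links and pairs of opposite ports take their target values exactly. Proposition A.3(2) therefore gives $T_{YX}=DH_{h_0}D+O(\delta)$ under $p_2$, where matrices act on the span of the $\phi_j$. By Lemma A.2, $\theta_{\mathcal G_1}(p_1)=0$ and
$$\theta_{\mathcal G_2}(p_2)=\langle y-\tfrac12,\,T_{YX}w\rangle=\tau^2a\,\langle y-\tfrac12,\phi_1\rangle\langle w,\phi_1\rangle+O(\delta).$$
Both inner products on the right are nonzero. ∎

### A.5 A Slow Machine

Fix a gauge $g$. Consider a deterministic machine with a finite tape, whose ends it can detect. It can insert a blank cell. It also has two instructions that leave the tape unchanged: *emit*, available at the left end, and *absorb*, available at the right end.

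One bit of each cell is reserved for a binary counter. The alphabet is large enough that $g(k)$ can be computed and counted down on $k$ cells without changing these bits. On a tape of $k$ cells, the program is:

1. Erase the whole tape, setting the counter to zero. Call the resulting configuration $c_k$.
2. Compute $g(k)$.
3. Emit $g(k)$ times.
4. Absorb once and increment the counter. If it does not overflow, go to 3. Otherwise insert a cell and go to 1.

Between $c_k$ and $c_{k+1}$, the machine absorbs $2^k$ times and emits $2^kg(k)$ times. Every absorption is followed by an increment, and step 3 never changes the counter. This gives a property of all configurations, including unreachable ones:

> **(M)** From any configuration with $k$ cells, the machine absorbs at most $2^k$ times before inserting a cell. If it inserts one, it then reaches $c_{k+1}$ without absorbing.

We express the machine by word relations, following the idea of Post (1947). Two stacks hold the tape on either side of the head, each with $\#$ at the bottom. Each stack is a walk in the stack graph starting at $A$ or $A'$. A state records the finite control, the scanned symbol, and the end vertices of the two walks.

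Each state either pushes or pops on one side. A state $h$ that pushes $e$ and passes to $\tilde h$ contributes the rule $(h,e,\tilde h)$. A state $h$ that passes to $\tilde h$ on popping $e$ contributes the rule $(\tilde h,e,h)$. The instructions are implemented as follows.

- A head move is a pop and a push. An end is detected by popping $\#$ and pushing it back. A cell is inserted by one push.
- To emit, pop $\#$ from the left stack and then push $z,\bar z,\#$.
- To absorb, pop $\#',\bar z',z'$ from the right stack and then push $\#'$.
- From $h_0$, push $z',\bar z'$ on the right, and then the two bottom markers, to arrive at $c_1$.

The machine stops if it pops an unexpected arc. This defines a stack system, and we let $\mathbb G_g$ be its pair of DAGs.

From now on, a *configuration* is a triple $(\sigma,h,\sigma')$ in which the arcs $z,\bar z,z',\bar z'$ are omitted from the stacks. It still determines the next step, since only one arc enters each of $A,B,A',B'$.

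Within a bounded number of steps, every configuration either stops or encodes a tape configuration. In the second case, its *size* is the number of cells in the first such tape configuration. Size never decreases along a run, and it increases by at most one in a step. There are at most $C^k$ configurations of size at most $k$, and their stacks have length at most $k+C$. The *main run*, which starts at $h_0$, has unbounded size and so never repeats a configuration.

Put $N_k=2^k-2$ and $N'_k=\sum_{j<k}2^jg(j)$.

**Lemma A.7.** Suppose an assignment consists of contractions and its defects have operator norm at most $\delta$. Then there are contractions $Z_k$ with
$$\|H_{h_0}-Z_1E\|\le C\delta,\qquad\|Z_1E^{N_k}-F^{N'_k}Z_k\|\le C^k\delta .$$

*Proof.* Give a state $h$ with full stacks $\sigma,\sigma'$ the value $T_\sigma H_hT_{\sigma'}^*$, where $T_\sigma$ is the product of the $T_e$ along the walk $\sigma$. Each step changes the value by at most $\delta$ in norm. Let $Z_k$ be the value of $c_k$ with nothing below the bottom markers.

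The initial steps give the first inequality. For the second, start at $c_1$ with $N_k$ copies of $z'\bar z'$ below the right marker. After at most $C^k$ steps, the machine reaches $c_k$. It has then removed all these copies and placed $N'_k$ copies of $z\bar z$ below the left marker. ∎

**Lemma A.8.** For all $m,c>0$, there are $\alpha\in(0,e^{-2}]$ and $C$ such that the following holds for every $J\ge1$. There is an assignment by finitely supported matrices with $\|\cdot\|_m\le c$, whose defects satisfy
$$\|\cdot\|_m\le e^{CJ^2}\alpha^{2^Jg(J)},$$
and in which the only nonzero entry of $H_{h_0}$ is $\alpha^{12g(J)}$, in position $(1,1)$.

*Proof.* Write $\gamma=g(J)$ and $\beta=\alpha^{3\gamma}$. Give each step a factor:

- $\alpha^{1/2}$ for pushing $z$ or $\bar z$;
- $\beta^{1/2}$ for pushing $z'$ or $\bar z'$;
- $\beta^{-1/2}$ for popping $z'$ or $\bar z'$;
- $1$ otherwise.

No state pops $z$ or $\bar z$.

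Define a weight $\mu$ on configurations. It is zero on those whose run never meets the main run. On the others, it is determined by $\mu(c_1)=\beta^3$ and the identity
$$\mu(\zeta)=(\text{factor of the step from }\zeta)\cdot\mu(\text{successor of }\zeta).\tag{5}$$
This is consistent because the main run never repeats. Identity (5) then holds for every configuration that has a successor. The initial configuration has weight $\beta^4=\alpha^{12\gamma}$.

For $k\le J$, we have $\mu(c_{k+1})=\mu(c_k)\,\alpha^{(3\gamma-g(k))2^k}$, and hence
$$\mu(c_{k+1})\le\beta^3\alpha^{2\gamma(2^{k+1}-2)} .$$
Let $\zeta$ have size $k\le J$ and nonzero weight. Its run eventually inserts a cell. By (M), it reaches $c_{k+1}$ after at most $2^k$ absorptions, in addition to one that may be in progress. Therefore
$$\mu(\zeta)\le\beta^{-2^k-1}\mu(c_{k+1})\le\alpha^{\gamma2^k}.\tag{6}$$

Number the stacks ending at each vertex so that a stack of length $j$ has index at most $C^j$. At $A,B,A',B'$ there is only the empty stack, with index 1. Let $T_z$ and $T_{z'}$ have the single entries $\alpha^{1/2}$ and $\beta^{1/2}$, in position $(1,1)$. For a marker or letter $e$, let the nonzero entries of $T_e$ be
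$$T_e(\sigma,\sigma e)=\lambda^{|\sigma|+1},\qquad|\sigma|\le J+C.$$
A small $\lambda$, independent of $J$ and $\alpha$, gives $\|T_e\|_m\le c$.

Put $\Lambda(\sigma)=\lambda^{|\sigma|(|\sigma|+1)/2}$. Define
$$H_h(\sigma,\sigma')=\frac{\mu(\sigma,h,\sigma')}{\Lambda(\sigma)\Lambda(\sigma')}$$
for configurations of size at most $J$, and set all other entries to zero. By (6),
$$\|H_h\|_m\le\sum_{k\ge1}e^{Ck^2}\alpha^{2^k},$$
where $C$ depends on neither $\alpha$ nor $J$. For small $\alpha$, both this sum and $\alpha^{1/2}$ are at most $c$.

Each entry of a defect compares a configuration with its successor. By (5), the entry vanishes unless their sizes are $J$ and $J+1$. In that case only the term of size $J$ remains, and (6) gives the stated bound. ∎

### A.6 Proofs of the Results in Section 3

*Proof of Proposition 3.2.* Under (a), either both effects are zero, or both are obtained by adjusting for the common parents of $X$.

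Under (b), we use the argument of Teh et al. The two reduced graphs differ by a sequence of covered edge reversals (Chickering, 1995). Such a reversal preserves the product $\prod_Vp(v\mid\mathrm{pa}(v))$ for every density $p$. If $X$ is absent from the reduced graphs, both effects are zero. Otherwise $X$ is a root of both, and dividing the product by $p(x)$ gives a common formula for the effect.

In each case, one Lipschitz functional of $p$ gives the effect under both graphs. So $\omega(\delta)\le C\delta$, and Lemma A.1 applies. ∎

*Proof of Theorem 3.3.* Take $\mathbb G=\mathbb G_g$. Since $E$ is a positive operator, Hölder's inequality for its spectral measure gives
$$\|Ef\|\le\|E^Nf\|^{1/N}\qquad(\|f\|\le1,\ N\ge1).\tag{7}$$

*Part 1.* Let $p$ be Markovian to both graphs. By Proposition A.3, Lemma A.7 applies with $\delta=0$. Let $f$ be a unit vector in the spectral subspace of $F$ for $[0,r]$, where $r<1$. Then
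$$\|EZ_1^*f\|\le\|E^{N_k}Z_1^*f\|^{1/N_k}=\|Z_k^*F^{N'_k}f\|^{1/N_k}\le r^{N'_k/N_k}.$$
The right side tends to zero, because $N'_k/N_k\ge g(k-1)/2$.

Such vectors span a dense subspace, since $1$ is not an eigenvalue of $F$. Hence $H_{h_0}=Z_1E=0$. By (2), $T_{YX}=0$, so $X\perp Y$. The two interventional densities in Lemma A.2 therefore agree.

*Part 2.* Under $\mathcal G_1$, the effect is zero. Under $\mathcal G_2$, it is $\int w(x)\,\mathbb E[Y\mid X=x]\,dx$, and the regression function is Lipschitz. Estimate that function by the sample means of $Y$ on $2\lceil\sqrt n\rceil$ equal bins. With probability $1-O(1/n)$, every bin contains at least $c\sqrt n$ observations. Given such bin counts, the bias is $O(n^{-1/2})$ and the variance is $O(1/n)$.

*Part 3.* Write $k=k_n$. Since $g(k)/g(k-1)$ is bounded, for large $n$ we have
$$\log n\le2^kg(k)\le C\log n.$$
In particular, $k=O(\log\log n)$, $g(k)=o(\log n)$ and $N'_k\ge c\log n$.

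For the lower bound, apply Lemma A.8 with $J=k$, using the $m$ and $c$ of Proposition A.4. The defects are at most $e^{Ck^2}n^{-2}=o(1/n)$. Hence, for large $n$,
$$\omega(1/n)\ge c\,\alpha^{12g(k)}-o(1/n)\ge e^{-Cg(k)} .$$
Lemma A.1 gives the lower bound on $R_n$.

For the upper bound, put $\delta=n^{-1/(d+3)}$. Two admissible pairs with the same graph contribute $O(\delta)$ to $\omega(\delta)$. For pairs with different graphs, Proposition A.3(2) and Lemma A.7 give
$$\|Z_1E^{N_k}\|\le(7/9)^{N'_k}+C^k\delta\le n^{-c}.$$
By (7), $\|Z_1E\|\le n^{-c/2^k}\le e^{-c'g(k)}$ for some $c'>0$. It follows that
$$|\theta_{\mathcal G_2}(p_2)-\theta_{\mathcal G_1}(p_1)|\le C\|T_{YX}\|\le C\big(\|Z_1E\|+\delta\big)\le e^{-c\,g(k)}$$
for large $n$. Lemma A.1 completes the proof. ∎

*Proof of Theorem 3.4.* For part 1, take a machine that tests $n=1,2,\dots$ in turn, searching successively for $n_1<n_2<\cdots$ with $\varepsilon_{n_j}\le2^{-j^2}$. Let $g(k)$ be one plus the number of indices found within $k$ steps. This is a gauge, and $\varepsilon_k\le2^{-(g(k)-1)^2}$ for large $k$. Since $k_n\le n$, Theorem 3.3 gives, for large $n$,
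$$\varepsilon_n\le2^{-(g(k_n)-1)^2}\le e^{-Cg(k_n)}\le R_n(\mathbb G_g).$$

For part 2, let $\mathcal L$ be the set of functions $[0,1]^d\to[\frac12,\frac32]$ that are 1-Lipschitz in each coordinate. This set is compact and contains every $\mathcal D_{s,\eta}$. For $f\in\mathcal L$, put $p=f/\int f$ and
$$\Delta(f)=\sum_{i=1}^2\Big\|p-\prod_Vp(v\mid\mathrm{pa}_{\mathcal G_i}(v))\Big\|_\infty,\qquad\Gamma(f)=|\theta_{\mathcal G_1}(p)-\theta_{\mathcal G_2}(p)| .$$
Both functionals are Lipschitz, with constants depending only on $d$. By simultaneous identifiability, $\Delta(f)=0$ implies $\Gamma(f)=0$. Compactness then gives
$$m_j=\min_{f\in\mathcal L}\max\{\Delta(f),\ 1/j-\Gamma(f)\}>0\qquad(j\ge1).$$

These minima can be computed to any precision, uniformly in $j$. For even $N$, consider the members of $\mathcal L$ that are multilinear on each cell of the grid of mesh $1/N$ and have grid values in $\mathbb Z/N$. They form an explicit finite $O(d/N)$-net of $\mathcal L$, on which both functionals can be evaluated to any precision.

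We can therefore compute rationals $0<\delta_j<m_j$. If $(\mathcal G_1,p_1)$ and $(\mathcal G_2,p_2)$ are admissible and $\|p_1-p_2\|_\infty\le\delta$, then $\Delta(p_1)\le C\delta$. When $C\delta\le\delta_j$, this forces $\Gamma(p_1)<1/j$, and so $\omega(\delta)\le1/j+C\delta$.

By Lemma A.1, we can compute increasing thresholds $n_j$ such that $R_n(\mathbb G)\le2/j$ for $n\ge n_j$. Since $R_n\le1$, we may take $n_1=1$. Setting $\varepsilon_n=2/j$ for $n_j\le n<n_{j+1}$ gives the required computable rate. ∎
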